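# How Many Device Loads Do Minimal-Energy Schedules Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy consumed in a round of Federated Learning (FL) can be minimized by choosing how many tasks each device processes. With arbitrary cost functions, the optimal schedules for different workloads are not nested, and two consecutive ones may have no device in common. In this paper, we ask how many distinct (device, positive load) pairs the optimal schedules for the workloads $1,\dots,T$ use together. Known pruning rules give a bound quadratic in $T$. We prove that, with ties broken consistently, the answer is at most $T$, exactly as if the schedules were nested. We also prove that $(f+1)T$ pairs contain an optimal schedule for every workload after the loss of any $f$ devices. Both bounds are tight, hold for any number of devices, and apply to multiple-choice knapsack problems in general. The proof compares a product of generating polynomials with the same product after one factor is raised to an irrational power.

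## 1 Introduction

In Federated Learning, a server coordinates the training of a model on heterogeneous devices that keep their own data. The energy spent in a round depends on how the server divides the mini-batches, or tasks, among them. Lima Pilla [1] formalized this decision as the Minimal Cost FL Schedule problem. For $n$ devices and $T$ tasks, he solved it in $O(T^2n)$ time through a knapsack problem named (MC)²MKP.

When marginal costs are increasing, the optimal schedules can be built one task at a time. An example in [1, Section 3.1] shows that **this nesting fails for arbitrary costs**, and the observation is used there to rule out simple greedy algorithms. We ask whether anything of the nested structure survives.

Call a pair $(i,j)$, meaning that device $i$ processes exactly $j\ge1$ tasks, an *option*. Nested schedules for the workloads $1,\dots,T$ use exactly $T$ options, one for each added task. Unrelated schedules could use $T(T+1)/2$. This count matters when the workload is not known in advance, because it is the number of cost entries that a server has to keep.

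We show that **arbitrary cost functions never need more options than nested schedules do**. We also find the exact number of options needed to withstand the loss of devices or changes in their costs, two situations left for future work in [1]. Our contributions are the following:

- ⋆ We prove that the optimal schedules for all workloads up to $T$ use at most $T$ options;
- ⋆ We prove that they use at most $(f+1)T$ options over all ways of losing up to $f$ devices, and that this is tight for every $T$ and every $f<n$; and
- ⋆ We extend the bounds to several task types and compute the options as exact, mergeable summaries.

Section 2 discusses related work, and Section 3 defines the problem. Section 4 proves the first bound, which Section 5 extends to other scenarios. Section 6 gives the algorithms, and Section 7 concludes.

## 2 Related Work

The books by Ibaraki and Katoh [2] and by Kellerer, Pferschy, and Pisinger [3] cover resource allocation and knapsack problems broadly. We restrict our attention to rules for discarding items and to the origins of our tools.

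### 2.1 Item Pruning in Knapsack Problems

The usual way to shrink a knapsack instance is to keep the best items of each weight. For 0-1 knapsack, a folklore rule keeps $\lfloor T/j\rfloor$ items of weight $j$, or $O(T\log T)$ in total. With multiple choices, the best classes for one weight may be occupied by other weights. The same exchange argument then keeps $T-j+1$ items of weight $j$, or $T(T+1)/2$ in total.

The closest result we know is due to Pawlewicz [4, Lemma 8 and Corollary 10]. For classes with weight range at most $w$, he keeps $4w^2$ candidate changes, which serve $w+1$ consecutive capacities next to a greedy solution. Vaughn [5] builds a randomized algorithm on this reduction. For the capacities $0,\dots,T$, where $w$ can equal $T$, the number of candidates is again quadratic. Our bound is linear and exact. On the other hand, these rules run in linear time, and the one in [4] applies around any capacity, while ours needs a dynamic program and a range that starts at zero.

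Zhou [6] studies $(\min,+)$ convolutions of many sequences through the factorization of tropical polynomials, and obtains convexity theorems and multiple-choice knapsack algorithms. Those theorems describe the optimal values. To our knowledge, the number of entries that the optimal solutions use together has not been determined, even for two sequences.

### 2.2 Algebraic and Sampling Techniques

Bounding the number of indispensable objects by a dimension is familiar from kernelization [7]. Counting leading exponents is standard for subalgebra bases [8] and Newton–Okounkov bodies [9]. Our Lemmas 1 and 2 are facts of this kind combined with the classical Jacobian criterion, and we include their proofs. The new step is their use with irrational multipliers in Lemma 4.

To handle device losses, we borrow from Reed–Solomon codes [10] the use of low-degree polynomials with prescribed zeros. The sampling in Section 6.2 follows Clarkson and Shor [11] and Dinitz and Krauthgamer [12].

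## 3 Definition of the Problem

As in [1], we call devices **resources** and their energy consumption **cost**. Let $\mathcal R=\{1,\dots,n\}$, and let $C_i(j)$ be the cost of giving $j$ tasks to resource $i$. We remove lower limits as in [1, Section 5.2]. Thus $C_i(0)=0$, and workloads count the tasks above the lower limits of the resources present.

Resource $i$ has a set of options $E_i\subseteq\{(i,j):1\le j\le T\}$, and $E=\bigcup_iE_i$. Option $e=(i,j)$ has load $j$ and cost $c_e=C_i(j)$, which may be any real number. In the FL problem, $E_i$ holds all loads up to the upper limit of $i$.

Allowing arbitrary sets $E_i$ also covers (MC)²MKP. In each class, we keep one cheapest item per weight and subtract the weight and cost of the lightest item.

A **schedule** on $S\subseteq\mathcal R$ selects at most one option from each resource of $S$, and none from the others. Its workload is the sum of its loads. We identify it with its incidence vector $a\in\{0,1\}^E$, so its cost is $c\cdot a$. A workload is **feasible** on $S$ if some schedule on $S$ has it.

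To break ties, list the options by decreasing $i$ and then by decreasing $j$. For $a,b\in\mathbb Z^E$, write $a\prec b$ if $c\cdot a<c\cdot b$, or if the costs are equal and $a$ is lexicographically smaller. This is a total order, and

$$a\prec b\iff a+a'\prec b+a'\qquad\text{for all }a'\in\mathbb Z^E.\tag{1}$$

Among schedules of equal cost, it prefers the smallest load on resource $n$, then on resource $n-1$, and so on.

**Definition 1 (Menu).** For a workload $t$ feasible on $S$, let $X^t(S)$ be the $\prec$-smallest schedule on $S$ with workload $t$. The *menu* of $S$ and its *$f$-tolerant menu* are

$$\mathcal M(S)=\bigcup_{\substack{t\le T\\ t\text{ feasible on }S}}X^t(S),\qquad \mathcal M_f(S)=\bigcup_{F\subseteq S,\ |F|\le f}\mathcal M(S\setminus F).$$

Our goal is to find the largest possible sizes of these sets. Some rule for ties is necessary: with many identical linear resources, one could choose optimal schedules with $T(T+1)/2$ options. Table 1 collects the notation.

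**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $E_i$, $E$ | Options of resource $i$; all options |
| $X^t(S)$ | Optimal schedule of $t$ tasks on $S$ |
| $\mathcal M$, $\mathcal M_f$ | Menu; $f$-tolerant menu |
| $m$ | Number of workloads in $\{1,\dots,T\}$ feasible on $\mathcal R$ |
| $u_e$ | Unit vector of option $e$ |
| $\nu$, $\mathrm{lc}$ | Leading exponent; leading coefficient |
| $\mathrm{in}(V)$ | Space of leading coefficients of $V$ |
| $D_\lambda$ | Diagonal matrix multiplying the coordinates in $E_i$ by $\lambda_i$ |

### 3.1 Problem Examples

Our first example is as far from nested as possible. Resource 1 costs $B>T$ for every positive load. Each of $\lfloor T/2\rfloor$ other resources accepts up to two tasks, with $C_i(1)=2B$ and $C_i(2)=1$. An odd workload goes entirely to resource 1, while an even workload $t$ goes to $t/2$ of the others. Consecutive schedules share no resource, yet the menu has exactly $T$ options. Adding a common linear term makes all costs increasing without changing any optimal schedule.

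One might hope that each workload brings at most one new option. Table 2 shows that this is false. Every optimum in it is unique, and the fourth brings two new options. The total stays at four only because the third brings none. We will prove that such a deficit always comes first.

**Table 2.** Optimal schedules for $C_1(0,\dots,3)=(0,3,9,10)$ and $C_2(0,\dots,2)=(0,4,6)$.

| Workload | Load of 1 | Load of 2 | Cost | New options |
|---|---|---|---|---|
| 1 | 1 | 0 | 3 | $(1,1)$ |
| 2 | 0 | 2 | 6 | $(2,2)$ |
| 3 | 1 | 2 | 9 | none |
| 4 | 3 | 1 | 14 | $(1,3)$, $(2,1)$ |

## 4 Optimal Bound for Arbitrary Cost Functions

We will construct a real vector space of dimension at most $m$ that contains every optimal schedule. We will then show that whenever this space contains a schedule, it also contains the unit vector of each of its options. Section 4.1 prepares the algebra, Section 4.2 builds the space, and Section 4.3 completes the proof.

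### 4.1 Leading Terms and Gradients

Introduce a variable $z_e$ for each option. Let $\mathcal P=\mathbb R[z_e:e\in E]$, and let $\mathbb K$ be its field of fractions.

A nonzero element $g$ of $\mathcal P$ or $\mathcal P^E$ is a finite sum $\sum_ag_az^a$, with coefficients in $\mathbb R$ or $\mathbb R^E$, respectively. Its **leading exponent** $\nu(g)$ is the $\prec$-smallest $a$ with $g_a\ne0$. Its **leading coefficient** is $\mathrm{lc}(g)=g_{\nu(g)}$. For a $\mathbb K$-subspace $V\subseteq\mathbb K^E$, define

$$\mathrm{in}(V)=\operatorname{span}_{\mathbb R}\{\mathrm{lc}(v):v\in V\cap\mathcal P^E,\ v\neq0\}\subseteq\mathbb R^E .$$

Clearly, $V\subseteq W$ implies $\mathrm{in}(V)\subseteq\mathrm{in}(W)$. If $D$ is an invertible real diagonal matrix, then $\mathrm{lc}(Dv)=D\,\mathrm{lc}(v)$, and so

$$\mathrm{in}(DV)=D\,\mathrm{in}(V).\tag{2}$$

For $g\in\mathcal P$, we use the scaled gradient $\nabla g=(z_e\,\partial g/\partial z_e)_{e\in E}$. Since $\nabla z^a=z^a\,a$, we have

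$$\mathrm{lc}(\nabla g)=\mathrm{lc}(g)\,\nu(g)\qquad\text{whenever }\nu(g)\ne0.\tag{3}$$

**Lemma 1.** $\dim_{\mathbb R}\mathrm{in}(V)\le\dim_{\mathbb K}V$.

*Proof.* Let $v_1,\dots,v_k\in V\cap\mathcal P^E$ have linearly independent leading coefficients. Choose $k$ coordinates on which these coefficients have a nonzero determinant $\delta$. Expand the determinant of $v_1,\dots,v_k$ on the same coordinates by multilinearity. By (1), the exponent $\nu(v_1)+\dots+\nu(v_k)$ arises only from the leading terms, so its coefficient is $\delta$. Hence $v_1,\dots,v_k$ are independent over $\mathbb K$. ∎

**Lemma 2.** If $V$ is spanned over $\mathbb K$ by scaled gradients of polynomials in $\mathcal P$, then $\mathrm{in}(V)$ is spanned by integer vectors.

*Proof.* Choose a basis $\nabla g_1,\dots,\nabla g_r$ of $V$, and write $g=(g_1,\dots,g_r)$. For every real polynomial $Q$ in $r$ variables, the chain rule gives

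$$\nabla\big(Q(g)\big)=\sum_{l=1}^r(\partial_lQ)(g)\,\nabla g_l\in V.\tag{4}$$

The $g_l$ are algebraically independent over $\mathbb R$. Otherwise, take a nonzero $Q$ of least degree with $Q(g)=0$. By (4), every $(\partial_lQ)(g)$ is zero. As $Q$ is not constant, some $\partial_lQ$ is a nonzero polynomial of smaller degree, a contradiction.

Let $\Lambda$ be the real span of the integer vectors $\nu(h)$, over all nonzero $h\in\mathbb R[g_1,\dots,g_r]$. By (3) and (4), $\Lambda\subseteq\mathrm{in}(V)$. By Lemma 1, equality follows once we show that $\dim\Lambda\ge r$.

The polynomials $Q(g)$ with $\deg Q\le k$ form a real space of dimension $\binom{k+r}{r}$. Gaussian elimination gives this space a basis with distinct leading exponents. These exponents lie in $\Lambda\cap\{0,\dots,kb\}^E$, where $b$ bounds the degrees of the $g_l$. Since $\Lambda$ projects injectively onto some set of $\dim\Lambda$ coordinates,

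$$\binom{k+r}{r}\le(kb+1)^{\dim\Lambda}\qquad\text{for all }k.$$

Letting $k$ grow gives $\dim\Lambda\ge r$. ∎

Lemma 2 allows the polynomials to have irrational coefficients, and we will rely on this.

### 4.2 Transformation from Schedules to Polynomials

We work in $\mathcal P[y]/(y^{T+1})$, where the exponent of $y$ records the workload. For a resource $i$ and a set $S\subseteq\mathcal R$, let

$$P_i=1+\sum_{(i,j)\in E_i}z_{(i,j)}\,y^j,\qquad P^S=\prod_{i\in S}P_i=\sum_{t=0}^TP^S_t\,y^t .$$

The coefficient $P^S_t$ is the sum of $z^a$ over all schedules $a$ on $S$ with workload $t$. It is zero when $t$ is infeasible, and otherwise

$$\nu(P^S_t)=X^t(S).\tag{5}$$

As $P_i-1$ is divisible by $y$, the series $\log P_i=\sum_{k\ge1}(-1)^{k-1}(P_i-1)^k/k$ is a finite sum. For $\lambda\in\mathbb R^n$, define $G^\lambda_t\in\mathcal P$ by

$$G^\lambda=\sum_{i\in\mathcal R}\lambda_i\log P_i=\sum_{t=1}^TG^\lambda_t\,y^t .$$

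Let $\mathbf 1_S\in\mathbb R^n$ be the indicator vector of $S$, and let $\mathbf 1=\mathbf 1_{\mathcal R}$. From now on, we fix

$$V=\operatorname{span}_{\mathbb K}\{\nabla G^{\mathbf 1}_1,\dots,\nabla G^{\mathbf 1}_T\},\qquad V_S=D_{\mathbf 1_S}V .$$

**Lemma 3.** These spaces have the following properties.

(a) For every $\lambda\in\mathbb R^n$, the space $\mathrm{in}(D_\lambda V)$ is spanned by integer vectors.

(b) $\dim_{\mathbb K}V\le m$.

(c) $X^t(S)\in\mathrm{in}(V_S)$ for every $t\in\{1,\dots,T\}$ feasible on $S$.

*Proof.* The series $\log P_i$ involves only the variables of $E_i$, so $\nabla G^\lambda_t=D_\lambda\nabla G^{\mathbf 1}_t$. Therefore $D_\lambda V$ is spanned by the vectors $\nabla G^\lambda_t$, and Lemma 2 gives (a).

Each operator $\theta_e=z_e\,\partial/\partial z_e$ is a derivation of $\mathcal P[y]/(y^{T+1})$, and $\theta_e\log P_i=P_i^{-1}\theta_eP_i$. The product rule gives $\theta_eP^S=P^S\,\theta_eG^{\mathbf 1_S}$. Comparing the coefficients of $y^t$, we obtain

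$$\nabla P^S_t=\nabla G^{\mathbf 1_S}_t+\sum_{0<s<t}P^S_{t-s}\,\nabla G^{\mathbf 1_S}_s .\tag{6}$$

This system is triangular with unit diagonal, so $\nabla P^S_1,\dots,\nabla P^S_T$ also span $V_S$. For $S=\mathcal R$, only $m$ of these vectors are nonzero, which gives (b). Finally, (3) and (5) give $\mathrm{lc}(\nabla P^S_t)=X^t(S)$, which proves (c). ∎

### 4.3 Proof of the Bound

Lemma 4 separates one option from the rest of its schedule. Theorem 1 then counts the options by dimension.

**Lemma 4.** If $e\in\mathcal M(S)$, then $u_e\in\mathrm{in}(V_S)$.

*Proof.* Let $e\in E_i$ belong to $X^t(S)$. A schedule has at most one option per resource, so $X^t(S)=u_e+b$, where $b$ is an integer vector that vanishes on $E_i$.

Let $D$ multiply the coordinates in $E_i$ by $\sqrt2$ and fix all others. By Lemma 3(c) and (2),

$$\sqrt2\,u_e+b\in D\,\mathrm{in}(V_S)=\mathrm{in}(DV_S).$$

The space $DV_S$ has the form $D_\lambda V$. By Lemma 3(a), $\mathrm{in}(DV_S)$ is spanned by integer vectors, so it is the solution set of a system of equations $q\cdot x=0$ with $q\in\mathbb Q^E$.

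Each of these equations satisfies $\sqrt2\,q_e+q\cdot b=0$. Both $q_e$ and $q\cdot b$ are rational, so $q_e=0$. Thus $u_e$ solves the whole system, which means that $u_e\in D\,\mathrm{in}(V_S)$. Applying $D^{-1}$ and rescaling gives $u_e\in\mathrm{in}(V_S)$. ∎

**Theorem 1.** For any number of resources and any cost functions, $|\mathcal M(\mathcal R)|\le m\le T$.

*Proof.* By Lemma 4, $\mathrm{in}(V)$ contains the independent vectors $u_e$ for $e\in\mathcal M(\mathcal R)$. By Lemmas 1 and 3(b), its dimension is at most $m$. ∎

The theorem also holds with any $t\le T$ in place of $T$. Hence, if the options are listed in order of first use, **the optimal schedule for $t$ tasks uses only the first $t$ options of the list**. This is the part of the greedy structure that survives for arbitrary costs.

For $n=2$, the theorem says that the first $T+1$ entries of a $(\min,+)$ convolution are attained using at most $T+2$ entries of the two input sequences together, counting the two entries of index zero.

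## 5 Extensions for Scenarios with Losses, Changes, and Several Task Types

### 5.1 Loss of Resources

Applying Theorem 1 separately to each set of lost resources would multiply the bound by the number of such sets. Instead, we place all of their menus in one space of dimension at most $(f+1)m$.

**Theorem 2.** For every $f\ge0$,

$$|\mathcal M_f(\mathcal R)|\le(f+1)m\le(f+1)T.$$

For all $T$ and $n>f$, there is an instance in which no set of fewer than $(f+1)T$ options preserves the optimal costs for all workloads up to $T$ and all losses of at most $f$ resources.

*Proof.* For $k=0,\dots,f$, let $\pi^k=(1^k,2^k,\dots,n^k)$, and set

$$W=D_{\pi^0}V+D_{\pi^1}V+\dots+D_{\pi^f}V.$$

By Lemma 3(b), $\dim_{\mathbb K}W\le(f+1)m$.

Let $|F|\le f$ and $S=\mathcal R\setminus F$. Define $\lambda_i=\prod_{l\in F}(i-l)$. This is a polynomial in $i$ of degree at most $f$, so $\lambda$ is a linear combination of the $\pi^k$. Therefore $D_\lambda V\subseteq W$.

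The vector $\lambda$ vanishes exactly on $F$. Let $\mu$ equal $\lambda$ on $S$ and $1$ on $F$. Then $D_\mu$ is invertible and $D_\lambda V=D_\mu V_S$. By (2),

$$D_\mu\,\mathrm{in}(V_S)=\mathrm{in}(D_\lambda V)\subseteq\mathrm{in}(W).$$

Since $D_\mu u_e$ is a nonzero multiple of $u_e$, Lemma 4 gives $u_e\in\mathrm{in}(W)$ for every $e\in\mathcal M(S)$. The space $W$ does not depend on $F$, so Lemma 1 proves the upper bound.

For tightness, take $C_i(j)=ij$ with no upper limits. After the loss of resources $1,\dots,i-1$, the unique optimal schedule for $t$ tasks is the single option $(i,t)$. All options with $i\le f+1$ and $1\le t\le T$ are therefore necessary. ∎

The case $f=1$ also has a meaning in multi-unit auctions. Vickrey–Clarke–Groves payments are computed from the optimum with all bidders and the optima with one bidder removed. For arbitrary valuations, the allocations and payments for every supply up to $T$ can thus be computed from $2T$ of the bids.

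### 5.2 Changes in Costs and Arrival of Resources

The same menu protects against other events, because a part of an optimal schedule is itself optimal.

**Lemma 5.** If $i\in S'\subseteq S$, then $\mathcal M(S)\cap E_i\subseteq\mathcal M(S')$.

*Proof.* Write $X^t(S)=a+b$, where $a$ is the part on $S'$ and has workload $t'\le t$. If $X^{t'}(S')\prec a$, then $X^{t'}(S')+b\prec X^t(S)$ by (1), a contradiction. Hence $a=X^{t'}(S')$. ∎

**Theorem 3.** Suppose that at most $f$ resources leave or change their options and costs arbitrarily, and that any number of new resources join. On the unchanged resources, the menu of the new instance is contained in the old menu $\mathcal M_f(\mathcal R)$.

*Proof.* Apply Lemma 5 in the new instance, with $S'$ the set of unchanged resources. The menu $\mathcal M(S')$ is the same in both instances, and it lies in $\mathcal M_f(\mathcal R)$ by definition. ∎

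### 5.3 Several Task Types

When devices train $d$ models, loads and workloads become vectors in $\mathbb N^d$, and costs may depend on the whole vector. Replace $\{0,\dots,T\}$ by a finite nonempty set $\Delta\subseteq\mathbb N^d$ that is closed under decreasing coordinates. Options have loads in $\Delta\setminus\{0\}$, and we break ties using any fixed listing of them.

**Theorem 4.** In this setting, $|\mathcal M_f(\mathcal R)|\le(f+1)(|\Delta|-1)$, and the bound is tight whenever $n>f$.

*Proof.* Use the ring $\mathcal P[y_1,\dots,y_d]/(y^s:s\notin\Delta)$, which has the monomials $y^s$, $s\in\Delta$, as a basis over $\mathcal P$. Each $P_i-1$ is nilpotent, so the logarithms are still finite sums. Equation (6) holds with the sum over all $s\le t$ (coordinatewise) other than $0$ and $t$. It is triangular when workloads are ordered by the sum of their coordinates.

The proofs of Lemmas 3 and 4 and of Theorem 2 now apply unchanged, with $m\le|\Delta|-1$. For tightness, take $C_i(s)=i\,(s_1+\dots+s_d)$. ∎

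## 6 Algorithms for Computing Menus

We return to a single task type, and assume $T\ge2$ and $E\neq\emptyset$ in the running times.

### 6.1 Exact Menus

Algorithm 1 runs the dynamic program of [1] and traces back all workloads at once. It then branches only on the resources that appear in the menu.

**Algorithm 1.** Menu$(E,f)$.

1. Ignore the resources without options. Let $1,\dots,n$ denote the others, in their original order.
2. Set $K[0][0]\leftarrow0$, and $K[0][t]\leftarrow\infty$ for $t=1,\dots,T$.
3. For $i=1,\dots,n$ and $t=0,\dots,T$, set $K[i][t]\leftarrow\min_j\big(K[i-1][t-j]+C_i(j)\big)$, over $j=0$ and the loads $j\le t$ in $E_i$. Store the smallest minimizer in $I[i][t]$.
4. Set $Q\leftarrow\{t:K[n][t]<\infty\}$ and $M\leftarrow\emptyset$.
5. For $i=n,\dots,1$, add $\{(i,I[i][t]):t\in Q,\ I[i][t]>0\}$ to $M$, and then set $Q\leftarrow\{t-I[i][t]:t\in Q\}$.
6. If $f=0$, return $M$. Otherwise, return the union of $M$ and the sets Menu$(E\setminus E_i,f-1)$ over the resources $i$ that appear in $M$.

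Steps 1–5 take $O(T|E|)$ operations. By Theorem 1, each call has at most $T$ children, so the total is $O(T^{f+1}|E|)$. For $f=0$, this is the time that the algorithm in [1] takes for a single workload.

#### 6.1.1 Proof of Correctness

**Theorem 5.** Algorithm 1 returns $\mathcal M_f(\mathcal R)$. For disjoint sets of resources $S_1$ and $S_2$, running it only on the options in $\mathcal M_f(S_1)\cup\mathcal M_f(S_2)$ returns $\mathcal M_f(S_1\cup S_2)$.

*Proof.* Tracing back the smallest minimizers follows the tie-breaking rule of Section 3, so step 5 produces $\mathcal M(\mathcal R)$.

Let $|F|\le f$. If no resource of $F$ appears in $M$, then every $X^t(\mathcal R)$ remains available, and $\mathcal M(\mathcal R\setminus F)=M$. Otherwise, step 6 branches on some $i\in F$, and that branch covers $F$ by induction on $f$. Conversely, every call computes a menu with at most $f$ resources removed.

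For the second claim, Lemma 5 gives $\mathcal M_f(S_1\cup S_2)\subseteq\mathcal M_f(S_1)\cup\mathcal M_f(S_2)$. Deleting options outside a superset of the $f$-tolerant menu changes none of the schedules that define it. ∎

In a hierarchy of edge servers, each server can therefore forward at most $(f+1)T$ options with their costs. The root can then produce an optimal schedule for any workload up to $T$ and any $f$ losses without further communication.

### 6.2 Sampled Menus

For large $f$, sampling avoids the exponential running time at the price of a constant factor in size. Given $f\ge1$ and $0<\delta<1$, let

$$k=\lceil24(f+1)\ln((f+1)T/\delta)\rceil.$$

Draw $k$ independent sets $S$, each containing every resource independently with probability $p=1/(f+1)$. Compute their menus, and keep the options that appear in at least $kp/6$ of them. This takes $O(kT|E|)$ operations.

**Theorem 6.** At most $6(f+1)T$ options are kept. With probability at least $1-\delta$, they include $\mathcal M_f(\mathcal R)$.

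*Proof.* By Theorem 1, the $k$ menus have at most $kT$ elements in total, which gives the size bound.

Let $e\in E_i\cap\mathcal M(\mathcal R\setminus F)$ with $|F|\le f$. A sample contains $i$ and avoids $F$ with probability at least $p(1-p)^f>p/3$. In that event its menu contains $e$, by Lemma 5. By the Chernoff bound, $e$ is discarded with probability at most $\exp(-kp/24)\le\delta/((f+1)T)$. Theorem 2 and a union bound finish the proof. ∎

## 7 Concluding Remarks

We asked how many options the optimal schedules of the Minimal Cost FL Schedule problem use as the workload varies. Although these schedules can change completely from one workload to the next, they use no more options than a greedy sequence. Each tolerated loss raises the worst case by exactly $T$. Table 3 compares these bounds with those obtained by keeping the cheapest options of each load.

**Table 3.** Number of options that suffice for all workloads up to $T$, with arbitrary costs.

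| Scenario | Cheapest options per load | This paper (tight) |
|---|---|---|
| No losses | $T(T+1)/2$ | $T$ |
| Up to $f$ losses | $T(T+1)/2+fT$ | $(f+1)T$ |

The proofs use no property of energy, so the bounds apply to any separable allocation problem with integer loads. They reduce what has to be stored and communicated, and we do not claim a faster solution for a single workload.

We leave three questions open. The first is whether Theorem 1 has a combinatorial proof. The second is whether a superset of $\mathcal M_f(\mathcal R)$ with at most $(f+1)T$ options can be found in time polynomial in $n$, $T$, and $f$. The third is whether, when all loads are at most $w$, every window of $w$ consecutive workloads uses only $O(w)$ options beyond those of its first schedule.
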